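# The Parallelization of Analytic Recursions at High Precision: Rounds versus Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riccati recursion can be shared among processors that exchange a fixed number of values once, however long their pieces of the horizon are. This paper determines what the same division costs for recursions $x_{t+1}=F(x_t,\theta_t)+q_t$ on $\mathbb R^n$, where $F$ is real-analytic, its Jacobian in $x$ is invertible, and $q_t$ is a free input. Each of $J$ processors holds $L$ steps, and the final state is wanted to $b$ bits. Suppose that the Jacobians are irreducible. Then either the recursion is of affine, Riccati or log-sum-exp type, or, for every $R<J$, the best $R$-round protocol sends

$$\Theta\big(L^{(n/(n+1))^{R-1}}\,b\big)$$

bits per processor as $b\to\infty$. The lower bound allows arbitrary messages, randomization and unlimited local computation. It applies to LQR with multiplicative noise and to a scalar two-player game. We also prove bounds for reducible recursions, and a tight trade-off for a class of analytic contractions that is uniform in $b$ and $J$.

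## I. INTRODUCTION

Trajectory optimization spends much of its time in recursions that run along the horizon. For the Linear Quadratic Regulator (LQR), this work can be shared among processors. Laine and Tomlin [1] cut the horizon into sub-trajectories, solve each as a function of its unknown link points, and recover those points from a small system. Related methods appear in [2], [3]. In all of them, a sub-trajectory of any length has a summary of fixed size.

No such summary is known for many closely related recursions, including those for multiplicative noise and for feedback Nash equilibria. The usual remedy is to iterate on the link points by Newton's method [4], [5], synchronizing the processors once per iteration. One would like to know when repeated synchronization is unavoidable, and how much of it is needed.

We answer both questions, in the limit of high precision, for analytic recursions with an invertible step and a free additive input. Three ingredients are used. The first is a protocol that exchanges Taylor polynomials of decreasing degree and increasing precision. The second is an entropy inequality, which shows that no other messages do better when the sub-trajectory maps have sufficiently varied Taylor expansions. The third shows that this condition fails only for affine, Riccati and log-sum-exp recursions, and for triangular combinations of them. For every other recursion in our class, keeping the communication per bit of precision bounded takes on the order of $\min\{J,\log\log L\}$ rounds.

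Section II states and proves the main theorem. Section III applies it to two variants of LQR, gives a version that holds at every precision for analytic contractions, and discusses other methods.

## II. PARALLELIZING ANALYTIC RECURSIONS

The global problem is to evaluate

$$x_{t+1}=F(x_t,\theta_t)+q_t,\qquad t=0,\dots,T-1, \tag{1}$$

from a publicly known $x_0$. We assume that $F:\Omega\to\mathbb R^n$ is real-analytic on a connected open set $\Omega\subset\mathbb R^n\times\mathbb R^p$, and that $D_xF$ is invertible on $\Omega$. Data $(\theta_t,q_t)_{t<T}$ are *admissible* if every $(x_t,\theta_t)$ lies in $\Omega$.

In dynamic programming, $t$ counts stages from the end, $x_t$ holds the coefficients of the cost-to-go, and $q_t$ holds those of the state cost. For LQR, $x$ is a symmetric matrix $P$ and $F=A^\top P(I+SP)^{-1}A$. Its Jacobian is invertible when $A$ is. Logarithms of real numbers are to base 2.

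### A. Sub-trajectories and Protocols

Let $T=JL$. Processor $j$ holds the data $d_j$ of the $j$th group of $L$ steps. These range over a compact box $\mathcal D_j$ with nonempty interior, and all data in $\prod_j\mathcal D_j$ are assumed admissible. The *link points* $y_j=x_{jL}$ satisfy $y_j=g_j(y_{j-1};d_j)$ for analytic maps $g_j$.

In each *round*, all processors simultaneously broadcast bit strings of predetermined lengths. A message may be any Borel function of the sender's data, the earlier broadcasts and shared random bits. An output is then computed from the broadcasts and the random bits. For every input, it must lie within $2^{-b}$ of $x_T$ with probability at least $2/3$.

Let $B_R(b)$ be the least $B$ for which this is possible in $R$ rounds, with each processor sending at most $B$ bits in total.

**Blocks.** Grouping $\ell$ steps gives a recursion $F^{[\ell]}$ of the form (1), with the intermediate inputs as parameters. Its domain is diffeomorphic to $\Omega^\ell$, hence connected. Call $F$ *irreducible* if, for every $\ell$, the Jacobians of $F^{[\ell]}$ have no common invariant subspace in $\mathbb C^n$ other than $0$ and $\mathbb C^n$.

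In general, choose a period $\tau$ that maximizes the sum of the real and complex composition lengths of the Jacobians of $F^{[\tau]}$. Neither length changes when $\tau$ is replaced by a multiple. Coordinates adapted to a real composition series make $F^{[\tau]}$ locally block triangular. We regard each diagonal *block* as a recursion whose parameters include the other coordinates.

A block of real dimension $m$ is of one of two kinds.

- It is irreducible. We call it *real*, of *size* $\nu=m$.
- Its complexification splits into invariant subspaces $W\oplus\overline W$. Identifying $\mathbb R^m$ with $W$ makes its maps holomorphic in the state, and its $\ell$-step Jacobians are irreducible on $W$ for every $\ell$. We call it *complex*, of size $\nu=m/2$.

An irreducible $F$ has a single block, with $\tau=1$ and $\nu=n$.

A block is *elementary* if, in fixed complex linear coordinates, all of its maps locally have the same one of the following forms.

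1. **Affine.** The map is $x\mapsto Ax+c$.
2. **Riccati.** The map is an automorphism of a fixed irreducible compact Hermitian symmetric space of rank at least two, written in the standard chart. This covers the linear fractional maps of symmetric, skew-symmetric and rectangular matrices, the conformal maps, and two exceptional families with $\nu=16,27$.
3. **Log-sum-exp.** For a fixed commutative unital algebra $\mathcal A$ with $\mathcal A/\mathbb C1=\mathbb C^\nu$, the map is $x\mapsto\ln(M\exp x)$, where $M$ is an invertible linear map of $\mathcal A$.

In the third form, $\mathcal A=\mathbb C^{\nu+1}$ gives the hidden Markov filter in logarithmic coordinates, and $\mathcal A=\mathbb C[t]/(t^2)$ gives scalar Riccati recursion.

**Theorem 1.** *Under the assumptions above, there are $c,C>0$, depending only on $F$, such that the following hold. The constant $C_0$ may depend on everything except $b$.*

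*(a) For every $R\ge1$,*
$$B_R(b)\le C\,L^{(n/(n+1))^{R-1}}\,b+C_0 .$$

*(b) If $\tau$ divides $L$ and some block of size $\nu$ is not elementary, then for $1\le R<J$,*
$$B_R(b)\ge c\,L^{(\nu/(\nu+1))^{R-1}}\,b-C_0 .$$

*(c) If $\tau$ divides $L$ and all blocks are elementary, then $B_{n+1}(b)\le Cb+C_0$.*

For an irreducible recursion that is not elementary, (a) and (b) agree up to a factor independent of $R$, $J$ and $L$. The lower bound holds on every admissible box, however small. We do not estimate $C_0$, so the theorem describes the limit $b\to\infty$.

In the rest of this section, $O(\cdot)$ hides constants independent of $b$ and of the protocol.

### B. Recovering the Link Points

*Proof of Theorem 1(a).* We may assume that $b$ is large. In round 1, each processor broadcasts its data to $\beta_1$ binary places. Everyone can then compute the same estimates $z_j=y_j+O(2^{-\beta_1})$.

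Suppose the estimates have error $O(2^{-\beta_{r-1}})$. In round $r$, processor $j$ broadcasts the Taylor polynomial $P_j$ of $g_j(\cdot\,;d_j)$ about $z_{j-1}$, of degree $k_r-1$. Its at most $nk_r^n$ coefficients are rounded to $\beta_r=k_r\beta_{r-1}$ places. Everyone computes

$$z_0'=x_0,\qquad z_j'=P_j(z_{j-1}').$$

Taylor's theorem and induction on $j$ give $z_j'=y_j+O(2^{-\beta_r})$.

Put $\rho=n/(n+1)$ and $k_r=\lceil 2L^{\rho^{r-1}/n}\rceil$. Choose $\beta_1$ so that $\beta_R=b+O(1)$ gives the required accuracy. Summing a geometric series,

$$k_{r+1}\cdots k_R\ge 2^{R-r}L^{\rho^{r-1}-\rho^{R-1}}.$$

Round $r$ therefore sends at most $(n3^n+p)L^{\rho^{r-1}}$ numbers, each of at most $2^{r-R}L^{\rho^{R-1}-\rho^{r-1}}b+O(1)$ bits. Summing over $r$ proves (a). ∎

All link points are recovered, so each processor can go on to compute its own states and feedback gains.

*Proof of Theorem 1(c).* Cover the data by finitely many small boxes on which the triangular form and the local formulas hold. A first round of $O(1)$ bits identifies one of them.

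Now use one round per block, in triangular order. With the earlier blocks of $y_{j-1}$ fixed, the current block of $g_j$ is a composition of maps of one elementary form. It is thus given by a single element of an affine group, an automorphism group or a projective group. The dimension of this group is bounded in terms of $n$.

The element is determined by the 2-jet of the map, and depends analytically on $d_j$ and on the earlier blocks. Processor $j$ broadcasts its local coordinates to $b+O(1)$ places. Everyone then obtains the current block of all link points. ∎

### C. What a Message Can Reveal

Fix a block that is not elementary, of dimension $m$ and size $\nu$. Given interior reference data $d^*$, we restrict the inputs near $d^*$ as follows. In each processor's last $q_t$, choose the components in earlier blocks so that those blocks of the link points keep their reference values. All other data remain free.

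From now on, $y_j\in\mathbb R^m$ denotes the chosen block of the link point and $d_j$ denotes the free data. Again $y_j=g_j(y_{j-1};d_j)$. If $F$ is irreducible, nothing has been restricted.

Write $D_k=\binom{\nu+k}{\nu}$. Say that $g$ is *$k$-flexible* at $(y,d)$ if every subspace $E$ of the data space with codimension less than $D_k$ contains vectors $e_1,\dots,e_m$ for which

$$y'\longmapsto\det\big[\partial_dg(y';d)e_1,\ \dots,\ \partial_dg(y';d)e_m\big] \tag{2}$$

vanishes at $y$ to order at most $mk$. The next statement is proved in Section II-D.

**Proposition 2.** *If $mD_\kappa\le L/\tau$, then $d^*$ can be chosen so that every $g_j$ is $k$-flexible, for $1\le k\le\kappa$, throughout a neighborhood of its reference point.*

Let $h$ denote differential entropy. For a law $\mu$ on a cube $Y$, its *deficiency* is $\operatorname{def}\mu=\log\operatorname{vol}Y-h(\mu)$. This is its relative entropy from the uniform law. We use the Donsker–Varadhan inequality

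$$\mathbb E_\mu\log\varphi\le\operatorname{def}\mu+\log\mathbb E_{\rm unif}\,\varphi\qquad(\varphi>0). \tag{3}$$

The following lemma is the central estimate. A message of $s$ bits, chosen without knowledge of $y$, must divide its information among about $k^\nu$ possible evaluation points.

**Lemma 3.** *Let $Y,Y'\subset\mathbb R^m$ be closed cubes and $\mathcal D$ a closed box. Let $g:Y\times\mathcal D\to Y'$ be analytic near its domain and $k$-flexible on it. Put $K=\lceil D_k/m\rceil$. If $d$ is uniform on a set $S\subset\mathcal D$ of relative volume $2^{-s}$, then for every law $\mu$ on $Y$,*

$$\int\operatorname{def}\big(\text{law of }g(y;d)\big)\,d\mu(y)\le\frac sK+2mk\operatorname{def}\mu+O(1),$$

*where the last term does not depend on $S$ or $\mu$.*

*Proof.* Assume $\operatorname{def}\mu<\infty$, and put $\alpha=1/(2mk)$. Let $A_E$ be the restriction of $\partial_dg(y;d)$ to a subspace $E$, and let $\mathcal J(y;d,E)=\det(A_EA_E^\top)^{1/2}$. We first show that

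$$\mathbb E_{y\sim{\rm unif}}\ \mathcal J(y;d,E)^{-\alpha}\le C_1 \tag{4}$$

for all $d\in\mathcal D$ and all $E$ of codimension less than $D_k$.

Fix $(y,d,E)$ and take the vectors in (2) orthonormal. The determinant $\phi$ in (2) then satisfies $|\phi|\le\mathcal J$. Some directional derivative of $\phi$, of order $a\le mk$, is nonzero at $y$. It stays bounded away from zero for nearby $(y,d,E)$, with the vectors chosen continuously.

If $a=0$, then $\mathcal J$ is locally bounded below. Otherwise we use the sublevel estimate [6]: if $|\phi^{(a)}|\ge\gamma$ on an interval, then $\{|\phi|\le\eta\}$ has length at most $C_a(\eta/\gamma)^{1/a}$. Since $\alpha<1/a$, this bounds the integral of $\mathcal J^{-\alpha}$ near $y$, locally uniformly in $(d,E)$. Compactness of $Y$, $\mathcal D$ and the Grassmannians gives (4).

Now draw $y^1,\dots,y^K$ independently from $\mu$, and set

$$G(d)=\big(g(y^1;d),\dots,g(y^K;d)\big),\qquad \mathcal J_G=\det(DG\,DG^\top)^{1/2}.$$

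Gram–Schmidt gives $\mathcal J_G=\prod_i\mathcal J(y^i;d,E_i)$, where $E_i$ is the common kernel of the first $i-1$ derivatives. Its codimension is at most $m(K-1)<D_k$.

For uniformly distributed points, integrating from the last to the first with (4) gives $\mathbb E\,\mathcal J_G^{-\alpha}\le C_1^K$. By (3), for points drawn from $\mu$ and every fixed $d$,

$$\mathbb E\log\mathcal J_G\ge-2mkK\,(\operatorname{def}\mu+\log C_1). \tag{5}$$

For almost every choice of points, $\mathcal J_G>0$ almost everywhere, so $G(d)$ has a density $f$. By Cauchy–Binet, $\mathcal J_G$ is at most the sum of the absolute values of the maximal minors of $DG$. For each minor, fix the remaining coordinates of $d$ and apply the area formula.

The number of nondegenerate solutions of $G=z$ in such a slice is bounded uniformly in all parameters. This is uniform finiteness for families defined by analytic functions on compact boxes [7]. Hence $\int_{\mathcal D}f(G)\mathcal J_G$ is uniformly bounded, and

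$$\mathbb E_{d\sim S}\,[f(G)\mathcal J_G]\le C_2\,2^s.$$

Jensen's inequality now gives $h(G)\ge\mathbb E_d\log\mathcal J_G-s-\log C_2$. Finally, $\sum_ih(g(y^i;d))\ge h(G)$. Average over the points, insert (5), and divide by $K$. ∎

We will iterate this estimate with the help of a numerical lemma.

**Lemma 4.** *Let $a,\lambda_1\ge1$, and put $\lambda_r=\lambda_1^{(\nu/(\nu+1))^{r-1}}$ for $r\ge0$. Suppose $u_0\le aB\lambda_0^{-\nu}$. Suppose also that, for $1\le r\le R$ and all integers $1\le k\le\lambda_1$,*

$$u_r\le aB,\qquad u_r\le aBk^{-\nu}+ak\,u_{r-1}.$$

*Then $u_R\le AB\lambda_R^{-\nu}$, where $A=2a(4a)^\nu$.*

*Proof.* We show $u_r\le AB\lambda_r^{-\nu}$ by induction. If $\lambda_r<4a$, the first inequality suffices. Otherwise take $k=\lceil\lambda_r/(4a)\rceil\le\lambda_r/(2a)$. Since $\lambda_{r-1}^\nu=\lambda_r^{\nu+1}$, each term of the second inequality is at most $\frac12AB\lambda_r^{-\nu}$. ∎

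*Proof of Theorem 1(b).* Let $\kappa$ be the largest integer with $mD_\kappa\le L/\tau$, and suppose first that $\kappa\ge1$. Then $m(3\kappa)^\nu>L/\tau$.

Take $d^*$ from Proposition 2, and fix $d_j=d_j^*$ for $j>R+1$. Choose a small cube $Y_{R+1}$ on which the map $y_{R+1}\mapsto y_J$ is bi-Lipschitz. Working backward, choose small cubes $Y_{j-1}$ and data boxes on which $g_j$ is flexible and takes values in $Y_j$.

Draw $d_1,\dots,d_{R+1}$ independently and uniformly from these boxes. Fix the random bits of a $B$-bit protocol so that it succeeds with probability at least $2/3$ on this distribution.

Let $\Pi_r$ be the transcript of the first $r$ rounds. The inputs that produce it form a product $\prod_jS_j(\Pi_r)$. With the other inputs fixed, the sets $S_j(\Pi_r)$ partition the $j$th box into at most $2^B$ parts. So if $S_j(\Pi_r)$ has relative volume $2^{-s}$, then $\mathbb Es\le B$. Define

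$$Z_r=(\Pi_r,d_1,\dots,d_r),\qquad \Delta_r=\mathbb E\operatorname{def}(\text{law of }y_{r+1}\text{ given }Z_r).$$

Given $Z_r$, the point $y_r$ is fixed and $d_{r+1}$ is uniform on $S_{r+1}(\Pi_r)$. The last input of a sub-trajectory enters additively, so $g_j(y;d)$ has bounded density when $d$ is uniform on its whole box. Therefore

$$\Delta_0=O(1),\qquad \Delta_r\le B+O(1). \tag{6}$$

Given $Z_{r-1}$, the point $y_r$ is a function of $d_r$, while the set $S_{r+1}(\Pi_r)$ is a function of $d_{r+1}$. These are conditionally independent. Lemma 3 therefore yields

$$\Delta_r\le m\,\nu!\,Bk^{-\nu}+2mk\,\Delta_{r-1}+O(1),\qquad 1\le k\le\kappa. \tag{7}$$

The additive constants in (6) and (7) can be absorbed by replacing $B$ with $B+O(1)$. Lemma 4, with $\lambda_1=\kappa$ and $a=2m\,\nu!$, gives

$$\Delta_R\le A\,(B+O(1))\,\kappa^{-\nu(\nu/(\nu+1))^{R-1}}.$$

On the other hand, $Z_R$ determines the output. Success confines $y_{R+1}$ to a set of relative volume $O(2^{-mb})$. A law that gives probability $\pi$ to a set of relative volume $v$ has deficiency at least $\pi\log(1/v)-1$. Thus

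$$\Delta_R\ge\tfrac23mb-O(1). \tag{8}$$

Comparing the two bounds proves (b). If no $\kappa\ge1$ exists, then $L$ is bounded in terms of $F$, and (6) and (8) suffice. ∎

### D. Taylor Expansions of a Sub-trajectory

It remains to prove Proposition 2. In this subsection $F$ and $\Omega$ refer to the chosen block, and one step means $\tau$ original steps. For $\omega=(x,\theta)\in\Omega$, put

$$f_\omega(\xi)=F(x+\xi,\theta)-F(x,\theta).$$

For a word $w=(\omega_1,\dots,\omega_\ell)$, put $f_w=f_{\omega_\ell}\circ\dots\circ f_{\omega_1}$ and $A_w=Df_w(0)$.

Let $E^k(w)$ be the real space of $k$-jets of the vector fields $(\delta f_w)\circ f_w^{-1}$, where $\delta$ ranges over first-order variations of $w$. These fields vanish at $0$, so $\dim E^k(w)\le m(D_k-1)$. Call $w$ *maximal* if this dimension is the largest possible over words of all lengths.

The next lemma is a standard type of accessibility argument; compare [8].

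**Lemma 5.** *For $\ell\ge m(D_k-1)$, the maximal words are open and dense in $\Omega^\ell$. They all have the same space $\mathfrak h^k=E^k(w)$. This space is a Lie algebra, contains every $E^k(\omega)$, and is preserved by every $f_\omega$.*

*Proof.* The chain rule gives

$$E^k(w,w')=E^k(w')+(f_{w'})_*E^k(w). \tag{9}$$

The largest dimension $e_\ell$ at length $\ell$ is nondecreasing. By analyticity, it is attained on a dense open set. If $e_{\ell+1}=e_\ell$, then deleting the first letter of a generic word of length $\ell+1$ leaves $E^k$ unchanged. By (9), the same holds at all greater lengths. Thus $e_\ell$ reaches its maximum by $\ell=m(D_k-1)$.

If $w,w'$ are maximal, (9) forces $(f_{w'})_*E^k(w)=E^k(w')$. So $E^k(w)$ does not depend on $w$. Appending one letter gives $\mathfrak h^k=E^k(\omega)+(f_\omega)_*\mathfrak h^k$. Differentiating $(f_w)_*\mathfrak h^k=\mathfrak h^k$ at a maximal word gives $[\mathfrak h^k,\mathfrak h^k]\subset\mathfrak h^k$. ∎

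Let $\mathfrak g^k$ be the complex span of $\mathfrak h^k$ among jets of fields on $\mathbb C^\nu$. Truncation maps $\mathfrak g^k$ onto $\mathfrak g^a$ for $a\le k$, because generic long words are maximal for both. Let $\mathfrak g_a$ be the space of lowest-order terms of degree $a$ of these fields. Then $[\mathfrak g_a,\mathfrak g_{a'}]\subset\mathfrak g_{a+a'-1}$.

For a linear Lie algebra $\mathfrak a$, let $\mathfrak a^{(j)}$ be the space of homogeneous fields of degree $j+1$ whose Jacobians lie in $\mathfrak a$. We use the classification of Cartan, Kobayashi and Nagano [9], also tabulated in [10]. *An irreducible complex Lie algebra $\mathfrak a\subset\mathfrak{gl}_\nu$ satisfies one of the following.*

- *(i) $\mathfrak a^{(1)}=0$.*
- *(ii) $\mathfrak a^{(2)}=0$, and $\mathbb C^\nu\oplus\mathfrak a\oplus\mathfrak a^{(1)}$ is the automorphism algebra of an irreducible compact Hermitian symmetric space of rank at least two, in its standard chart.*
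- *(iii) $\mathfrak a=\mathfrak s$ or $\mathfrak s+\mathbb CI$, where $\mathfrak s$ is $\mathfrak{sl}_\nu$ with $\nu\ge2$, $\mathfrak{sp}_\nu$ with $\nu\ge4$, or $\mathfrak{gl}_1$.*

In case (iii), let $\mathcal X_a$ be the homogeneous fields of degree $a$ that are respectively divergence-free, Hamiltonian or arbitrary. Each $\mathcal X_a$ is an irreducible $\mathfrak s$-module, and $\mathcal X_1=\mathfrak s$. For $\nu\ge2$ one has $\mathfrak a^{(1)}=\mathcal X_2$, except that $\mathfrak{gl}_\nu^{(1)}=\mathcal X_2\oplus\mathfrak p$. Here $\mathfrak p=\{\lambda(\xi)\xi:\lambda\text{ linear}\}$ is irreducible and not isomorphic to $\mathcal X_2$.

**Lemma 6.** *If the block is not elementary, then $\mathfrak g_1$ is in case (iii), and $\mathfrak g_a\supset\mathcal X_a$ for every $a\ge1$.*

*Proof.* **The linear part is irreducible.** Otherwise the $\mathfrak g_1$-invariant subspaces of some dimension between $1$ and $\nu-1$ form a nonempty projective variety. Any fixed $A_\omega$ acts on this variety. Some power $A_\omega^\ell$ lies in the identity component of the Zariski closure of $\langle A_\omega\rangle$. By Borel's fixed point theorem, it fixes one of the subspaces, say $W$.

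For words of length $\ell$, the subspace $A_wW$ is $\mathfrak g_1$-invariant and $\delta A_w\in\mathfrak g_1A_w$. So $w\mapsto A_wW$ has zero derivative on the connected set $\Omega^\ell$, and always equals $W$. This contradicts the irreducibility of the block.

**Cases (i) and (ii).** Write the 2-jet of $f_\omega$ as $(\mathrm{id}+Y_\omega)\circ A_\omega$, with $Y_\omega$ quadratic. Differentiating $A_\omega$ with respect to $x$ shows that $Y_\omega\in\mathfrak g_1^{(1)}$. The jets $(\mathrm{id}+Y)\circ A$ with $Y\in\mathfrak g_1^{(1)}$ and $A$ normalizing $\mathfrak g_1$ form a group. Hence $\mathfrak g_2\subset\mathfrak g_1^{(1)}$ as well.

In case (i), every $Y_\omega$ vanishes and the block is affine.

In case (ii), let $\psi=\exp(-Y_\omega)\circ f_\omega\circ A_\omega^{-1}$, where $\exp$ denotes the time-one flow. Its Jacobian takes values in the connected group with Lie algebra $\mathfrak g_1$, and its 2-jet is the identity. A lowest nonlinear term would lie in $\mathfrak g_1^{(j)}=0$ for some $j\ge2$. Thus $f_\omega=\exp(Y_\omega)\circ A_\omega$, and the block has the Riccati form.

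**Case (iii) with $\nu\ge2$.** Either $\mathfrak g_2\supset\mathcal X_2$ or $\mathfrak g_2\subset\mathfrak p$. In the first case, take $\xi_1,\xi_2$ to be a symplectic pair if $\mathfrak s=\mathfrak{sp}_\nu$. The identity

$$[\,\xi_1^2\partial_1-2\xi_1\xi_2\partial_2,\ \xi_1^a\partial_2\,]=(a+2)\,\xi_1^{a+1}\partial_2$$

and the irreducibility of $\mathcal X_a$ give the conclusion by induction.

Suppose instead that $\mathfrak g_2\subset\mathfrak p$. A projective connection at a point is a quadratic field of Christoffel symbols, taken modulo $\mathfrak p$. The 2-jets act affinely on this space, and $\mathfrak g^2$ acts through $\mathfrak g_1$.

By Whitehead's lemma, $\mathfrak s$ has a fixed point $\Gamma$. It is unique, because the space has no nonzero $\mathfrak s$-invariant vector. Indeed, it is a nontrivial irreducible $\mathfrak{sl}_\nu$-module, and $-I\in Sp_\nu$ acts on it as $-1$. Every $f_\omega$ normalizes the action of $\mathfrak s=[\mathfrak g_1,\mathfrak g_1]$, and so fixes $\Gamma$. Thus all maps of the block preserve the projective connection with constant symbols $\Gamma$.

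A projective connection is flat exactly when its Weyl tensor vanishes, for $\nu\ge3$, or its Liouville tensor vanishes, for $\nu=2$ [11]. These tensors have types $(1,3)$ and $(0,3)$. Here they are constant and invariant under all $A_w$, hence under $\mathfrak s$.

For $\mathfrak{sl}_\nu$, invariance under the center of $SL_\nu$ forces them to vanish. For $\mathfrak{sp}_\nu$, with symplectic form $\sigma$, an invariant Weyl tensor must have the form

$$c_1\sigma(u,v)z+c_2\big(\sigma(v,z)u-\sigma(u,z)v\big).$$

Its traces vanish, which gives $\nu c_1=2c_2$ and $c_1=(\nu-1)c_2$. So it is zero as well.

There is therefore a local projective chart $\pi$ from $\mathbb C^\nu$ to $\mathbb P^\nu$. As in [12], the translations give commuting traceless matrices. Together with $I$ they span a space $\mathcal A$ of dimension $\nu+1$, and $\mathcal Ae=\mathbb C^{\nu+1}$ for a vector $e$ representing $\pi(0)$.

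A commutative matrix algebra with a cyclic vector has dimension $\nu+1$. Hence $\mathcal A$ is itself an algebra, and $\pi(x)=[\exp(x)e]$. This formula gives a projective chart near every point. Local automorphisms of the flat connection are projective linear maps, so the block has the log-sum-exp form.

**Case (iii) with $\nu=1$.** If $\mathfrak g_2$ and $\mathfrak g_3$ are both nonzero, then $[\xi^2\partial,\xi^a\partial]=(a-2)\xi^{a+1}\partial$ gives the conclusion.

If $\mathfrak g_2=0$, then $\mathfrak g^2$ is one-dimensional and has a unique fixed point on the line of affine connections.

If $\mathfrak g_2\ne0=\mathfrak g_3$, then $\mathfrak g^3$ is spanned by $H=\xi\partial+\cdots$ and $X=\xi^2\partial+\cdots$, with $[H,X]=X$. On the line of projective connections, which transform by the Schwarzian derivative, $X$ acts as a translation. Bracketing with $H$ doubles translations, so $X$ acts trivially. Again there is a unique fixed point.

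In both cases every $f_\omega$ fixes that point, so the block preserves a constant affine or projective connection. Its maps are then Möbius in the coordinate $x$ or $e^{cx}$. This is the log-sum-exp form. ∎

*Proof of Proposition 2.* For a real block, set $\mathfrak i=\mathfrak g^k$. For a complex block, set $\mathfrak i=\mathfrak h^k\cap\sqrt{-1}\,\mathfrak h^k$. In either case, we claim that the lowest-order terms of $\mathfrak i$ include $\mathcal X_1,\dots,\mathcal X_k$.

For a real block this is Lemma 6. For a complex block, $\mathfrak i$ is an ideal of $\mathfrak g^k$. It contains the variations of $f_\omega$ with respect to $x$, since that dependence is holomorphic. The block is not affine, so the linear parts of these variations are not all zero. If $\nu\ge2$, symmetry of second derivatives shows that they are not all scalar. Hence the linear parts of $\mathfrak i$ include $\mathfrak s$. The claim follows from $[\mathfrak s,\mathcal X_a]=\mathcal X_a$ for $a\ge2$.

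Because the $q_t$ are free, the states can replace them as coordinates on the data. Write $\ell=L/\tau$. With the entering state $y$ fixed, a sub-trajectory is described by its first parameter, a word $w\in\Omega^{\ell-1}$ and its endpoint $z$. Moreover,

$$g(y+\xi;d)=z+f_w\big(f_{\omega_0}(\xi)\big).$$

By Lemma 5, we can choose $d^*$ so that in every sub-trajectory $w$ is maximal for all $k\le\kappa$. This persists nearby.

For a data variation $e$, regard $X_e=\partial_dg\cdot e$ as a vector field in the output coordinate centered at $z$. Varying $z$ and $w$ shows that the $k$-jets of these fields include all constants and all of $\mathfrak h^k$.

Let $E$ have codimension $D<D_k$. For a real block, complexify the space of $k$-jets of $\{X_e:e\in E\}$. For a complex block, take its largest complex subspace. Intersecting with $\mathbb C^\nu\oplus\mathfrak i$ gives a subspace of complex codimension at most $D$. Passing to lowest-order terms preserves dimension. So those terms include a graded subspace $U$ of codimension at most $D$ in

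$$\mathcal X=\mathcal X_0\oplus\dots\oplus\mathcal X_k,\qquad \mathcal X_0=\mathbb C^\nu .$$

Suppose that the values of $U$ span $\mathbb C^\nu$ at no point. Then some nonzero polynomial covector $\varphi$ annihilates all of $U$. Choose $\xi_0$ with $\varphi(\xi_0)\ne0$, and expand about $\xi_0$. The space $\mathcal X$ is unchanged by this translation, and the lowest-order terms of $U$ at $\xi_0$ are annihilated by $\varphi(\xi_0)$.

Pairing with a nonzero constant covector maps $\mathcal X$ onto all polynomials of degree at most $k$. For $\nu\ge2$, this is because one component of a divergence-free or Hamiltonian field can be prescribed freely. These polynomials form a space of dimension $D_k$, so $D\ge D_k$, a contradiction.

Thus $U$ contains $\nu$ homogeneous fields whose determinant is nonzero, of degree at most $\nu k$. For a real block, a Taylor coefficient of (2) of that degree is nonzero for some vectors in $E\otimes\mathbb C$. By multilinearity, it is nonzero for some vectors in $E$.

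For a complex block, use these fields together with their multiples by $\sqrt{-1}$. Up to sign, the lowest-order term of (2) is the squared modulus of their complex determinant. Its degree is at most $2\nu k=mk$. ∎

### E. Summary of the Argument

Suppose the link points are known to $\beta$ bits. A Taylor polynomial of order $k$ improves this to $k\beta$ bits, at a cost of about $B=k^{n+1}\beta$ bits. One round thus takes $\beta$ to about $B^{1/(n+1)}\beta^{n/(n+1)}$. For a flexible recursion with $\nu=n$, minimizing (7) over $k$ gives the same expression as a limit on every protocol. Proposition 2 supplies flexibility outside the three elementary forms.

Theorem 1 also gives a gap in the number of rounds. Fix a sufficiently large constant $w$, let $\tau$ divide $L$, and require $\limsup_bB_R(b)/b\le w$. If all blocks are elementary, $n+1$ rounds suffice. Otherwise the least number is $\Theta(\min\{J,\log\log L\})$ for large $L$, where $J$ rounds corresponds to serial evaluation. For an irreducible recursion that is not elementary, it is

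$$\min\Big\{J,\ \frac{\log\log L}{\log(1+1/n)}\Big\}$$

up to an additive constant depending only on $F$ and $w$.

## III. EVALUATION

We first apply Theorem 1 to two modifications of LQR. We then give a setting with no unestimated additive constant, and finally compare with earlier work.

### A. Riccati Recursion vs. Its Variants

**Corollary 7.** *Let $F$ satisfy the assumptions of Section II and be rational and irreducible. Suppose that small changes of $\theta$ can multiply $F$ by any scalar near $1$. Suppose also that, for generic $\theta$, the complex map $F(\cdot,\theta)$ is not birational. Then $F$ is not elementary, so Theorem 1(a) is tight for $1\le R<J$.*

*Proof.* Maps of the first two elementary forms are birational. Maps of the third form preserve a constant projective connection. If both $F$ and $\lambda F$ preserve it, then dilations do, so it is zero. Then $F$ is projective linear in $x$, and again birational. ∎

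**Multiplicative noise.** With noise proportional to the state, the LQR step on symmetric $N\times N$ matrices becomes

$$F(P;A,S,\hat A)=A^\top P(I+SP)^{-1}A+\hat A^\top P\hat A.$$

Take any connected open $\Omega$ on which it is defined with invertible Jacobian. Replacing $(A,\hat A)$ by $(AM,\hat AM)$ applies the congruence $X\mapsto M^\top XM$ to the output. Congruences near the identity include scalings and act irreducibly, so $F$ is irreducible.

At $A=S=\hat A=I$, the matrices $I$ and $-\frac32I$ are regular points with the same image. Two preimages persist under perturbation, so the generic map is not birational. The trade-off therefore holds with $n=N(N+1)/2$. It holds on boxes with arbitrarily small noise, whereas one round of bounded summaries suffices when $\hat A=0$.

**A two-player game.** Take the scalar system $x^+=ax+u_1+u_2$, with stage costs $q_ix^2+u_i^2$. The feedback Nash recursion has

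$$F_i(P_1,P_2;a)=\frac{a^2P_i(1+P_i)}{(1+P_1+P_2)^2},\qquad a,P_1,P_2>0.$$

Its Jacobian determinant is a positive multiple of $1-\sum_iP_i/(1+2P_i)$, which is positive.

On the diagonal, the Jacobian has distinct positive eigenvalues, with eigenvectors $(1,\pm1)$. As $P_2\to0$, it tends to a Jordan block with sole eigenvector $(1,0)$. The same holds for all powers, so $F$ is irreducible.

The parameter $a$ supplies scalings. The regular points $(P,P)$ and $(-1-P,-1-P)$ have the same image. Thus, for $R<J$, the cost per bit of precision is $\Theta(L^{(2/3)^{R-1}})$ as $b\to\infty$. For one, two and three rounds this is $L$, $L^{2/3}$ and $L^{4/9}$.

### B. Number of Rounds vs. Newton's Method

Suppose now that each processor holds an arbitrary holomorphic map $g_j$, real on real points, from the unit polydisc of $\mathbb C^n$ into the closed polydisc of radius $1/8$. Such maps model strongly stable sub-trajectories. Let $y_0=0$ and $y_j=g_j(y_{j-1})$.

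**Theorem 8.** *For this class, for all $b\ge4$ and $1\le R<J$, computing $y_J$ to within $2^{-b}$ in $R$ rounds takes*

$$\Theta\big(b^{1/(1-\rho^R)}\big),\qquad \rho=\frac n{n+1},$$

*bits per processor in the worst case. The constants depend only on $n$.*

*Proof.* In this proof, all constants depend only on $n$, and distances are in the maximum norm.

**Upper bound.** We maintain public estimates with $|z_j-y_j|\le2^{-\beta}/4$. Initially $z_j=0$ and $\beta=1$. Let $\beta\le\beta'\le k\beta$.

Cauchy's estimates show that $g_j$ is $\frac16$-Lipschitz on $[-\frac14,\frac14]^n$. They also show that its Taylor polynomial of degree $k-1$ about $z_{j-1}$ has coefficients of size at most $(4/3)^k$, and has error at most $2^{-k\beta}/8$ within distance $2^{-\beta}/2$. Sending each coefficient with $\beta'+O(k)$ bits adds an error of at most $2^{-\beta'}/16$.

Since $\frac1{24}+\frac18+\frac1{16}<\frac14$, the update of Section II-B achieves precision $\beta'$ for every $j$. It costs $O(k^n(\beta'+k))$ bits.

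Put $B_*=b^{1/(1-\rho^R)}$, and choose

$$k_r=\lceil2B_*^{\rho^r/n}\rceil,\qquad \beta_r=\lceil b/(k_{r+1}\cdots k_R)\rceil.$$

Then $\beta_0=1$, $\beta_R=b$ and $\beta_r\le1+2^{r-R}B_*^{1-\rho^r}$. Round $r$ costs $O(2^{r-R}B_*+B_*^{\rho^{r-1}})$ bits.

For $R\le R_0=\lceil\log\log b/\log(1/\rho)\rceil$, the sum is $O(B_*+RB_*^\rho)=O(B_*)$. For larger $R$, use only $R_0$ rounds, which cost $O(b)$ bits.

**Lower bound.** Set all but the last $R+1$ maps to zero. For the others, take $g(y)=\sum_\gamma d_\gamma y^\gamma$, where the coordinates of the coefficients are independent and uniform on $\pm2^{-|\gamma|-n-3}$-bounded intervals, that is, on $[-2^{-|\gamma|-n-3},2^{-|\gamma|-n-3}]$. These maps belong to the class. Put $Y=[-\frac18,\frac18]^n$.

We prove Lemma 3 with explicit dependence on $k$. Condition the coefficients on an event of probability $2^{-s}$. Draw $K=\binom{n+k}n$ independent points $y^i$ from $\mu$. Let $V$ be the square matrix of the monomials of degree at most $k$ at these points.

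Condition also on the coefficients of higher degree. The chain rule for relative entropy gives

$$h\big(g(y^1),\dots,g(y^K)\big)\ge n\log|\det V|-s-O(kK).$$

By Gram–Schmidt, $|\det V|\ge\prod_i|P_i(y^i)|$. Here $P_i$ has degree at most $k$ and a unit coefficient vector, and depends only on the earlier points. Chebyshev's coefficient bound in each variable gives $\sup_Y|P_i|\ge2^{-O(k)}$.

The multivariate Remez inequality [13] says that $\{|P_i|\le\eta\sup_Y|P_i|\}$ has relative volume at most $4n\eta^{1/k}$. Hence $\mathbb E_{\rm unif}|P_i|^{-1/(2k)}=O(1)$. By (3),

$$\mathbb E\log|\det V|\ge-2kK(\operatorname{def}\mu+O(1)).$$

The transcript argument of Section II-C now shows that $u_r=\Delta_r+1$ satisfies $u_0=O(1)$, $u_r=O(B)$ and

$$u_r\le n!\,Bk^{-n}+O(k)\,u_{r-1}\qquad(k\ge1).$$

Lemma 4, with $\nu=n$ and $\lambda_0^n=B$, gives $u_R=O(B^{1-\rho^R})$. The argument for (8) gives $b=O(u_R)$. Since $1/(1-\rho^R)\le n+1$, the result follows. ∎

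Taking $k=2$ in every round gives Newton's method on the link points. Its guaranteed precision doubles in each round, so it reaches $b$ bits in about $\log b$ rounds with $O(b)$ bits in total. For this class and a sufficiently large budget of $O(b)$ bits, Theorem 8 shows that the optimal number of rounds is $\Theta(\min\{J,\log\log b\})$. This comparison concerns communication only. Higher-order Taylor polynomials require more local arithmetic.

### C. Other Methods

Exact summaries are known for LQR [1]–[3] and for hidden Markov models [14]. They have recently been used to design sequence models with Möbius updates [15]. Theorem 1(c) rests on the same closure properties. Approximating whole sub-trajectory maps and composing the approximations goes back to Nievergelt [16].

Kung [17] showed that scalar rational recurrences of degree greater than one admit only constant speed-up in exact arithmetic. Merrill et al. [18] give conditional complexity separations between linear and nonlinear recurrent networks. Our lower bounds concern communication instead. They are unconditional, allow approximate answers, and apply to each fixed recursion that meets the hypotheses.

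The conditioning in Section II-C follows the pointer-chasing method of Nisan and Wigderson [19]. In that setting, the values of a random function at different points are independent. For analytic maps they are strongly correlated, and Lemma 3 accounts for this correlation. The case $R=1$ of Theorem 8 has the order $b^{n+1}$ of the classical metric entropy of analytic functions [20]. The resulting $\log\log$ schedule resembles Valiant's for parallel maximum finding [21].

Lemma 6 adapts classical geometry [9], [11], [12] to recursions. Shnider and Winternitz [22] used primitive Lie algebras in a similar way to classify differential equations with superposition principles. The contribution claimed here is the matching pair of bounds on rounds and bits.

## IV. CONCLUSION

We studied analytic recursions with an invertible step and a free additive input. At high precision, a bounded number of rounds with bounded communication per digit is possible exactly for triangular combinations of affine, Riccati and log-sum-exp recursions. For every other irreducible recursion, Taylor polynomials of decreasing degree give the optimal trade-off between rounds and bits, up to a constant factor.

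The exact exponent for reducible recursions remains open. So do the precision at which Theorem 1 takes effect for a given recursion, and the case of inputs that act in only some directions.

## REFERENCES

[1] F. Laine and C. Tomlin, "The parallelization of Riccati recursion," arXiv:1809.06360, 2018.

[2] I. Nielsen and D. Axehill, "A parallel Riccati factorization algorithm with applications to model predictive control," arXiv:1407.6898, 2014.

[3] S. Särkkä and Á. F. García-Fernández, "Temporal parallelisation of dynamic programming and linear quadratic control," arXiv:2104.03186, 2021.

[4] P. Chartier and B. Philippe, "A parallel shooting technique for solving dissipative ODE's," *Computing*, vol. 51, 1993.

[5] X. Gonzalez, "Unifying optimization and dynamics to parallelize sequential computation," arXiv:2603.16850, 2026.

[6] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

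[7] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[8] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[9] S. Kobayashi and T. Nagano, "On filtered Lie algebras and geometric structures I–III," *J. Math. Mech.*, vols. 13–14, 1964–65.

[10] S. Merkulov and L. Schwachhöfer, "Classification of irreducible holonomies of torsion-free affine connections," *Ann. of Math.*, vol. 150, 1999.

[11] M. Eastwood, "Notes on projective differential geometry," in *Symmetries and Overdetermined Systems of Partial Differential Equations*, Springer, 2008.

[12] B. Hassett and Y. Tschinkel, "Geometry of equivariant compactifications of $\mathbf G_a^n$," *Int. Math. Res. Not.*, 1999.

[13] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.

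[14] S. Hassan, S. Särkkä and Á. F. García-Fernández, "Temporal parallelization of inference in hidden Markov models," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[15] M. Farsang, R. Hasani, D. Rus and R. Grosu, "Riccati state space models: non-iterative parallelization for nonlinear sequence modeling," arXiv:2609.35441, 2026.

[16] J. Nievergelt, "Parallel methods for integrating ordinary differential equations," *Commun. ACM*, vol. 7, 1964.

[17] H. T. Kung, "New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences," *J. ACM*, vol. 23, 1976.

[18] W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal, "Why are linear RNNs more parallelizable?" arXiv:2603.03612, 2026.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[20] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

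[21] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, 1975.

[22] S. Shnider and P. Winternitz, "Classification of systems of nonlinear ordinary differential equations with superposition principles," *J. Math. Phys.*, vol. 25, 1984.
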